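# The Minimax Regret of Convex Blocking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandit convex optimization in $\mathbb R^d$, where playing a point makes all points within distance $\varepsilon$ unavailable for the next $p-1$ rounds. Over $T$ rounds, the best known regret bounds for this problem (Li et al., 2026) have the form $\sqrt T\,[1+(\varepsilon\sqrt T)^{\gamma}]$, with $\gamma=\frac{d}{d+2}$ from above and $\gamma=\frac{d-1}{d+3}$ from below. We close this gap, up to logarithmic factors, for every fixed $d$ and $p$. The correct exponent is $\frac{d-1}{d+3}$ if $p=2$ or $d=1$. In all other cases it is $\frac{d}{d+4}$, so neither of the earlier bounds is tight. Our upper bound rests on a method that estimates a Lipschitz convex function to uniform accuracy $\delta$ on an arbitrary finite subset of the unit ball, by querying only $\mathcal O(\delta^{-d/2})$ points of that subset. Our lower bound uses a convex loss whose optimal schedules sweep out an open set.

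## 1 Introduction

Several bandit models describe actions that need time to recover after they are used. The action may become unavailable for some rounds [5, 6], or its reward may drop temporarily [11]. These works consider finitely many arms, and a play affects only the arm that was played. When the actions form a continuum, it is natural for a play to affect nearby actions too. Li et al. [14] recently introduced such a model for convex losses.

In their model, a player repeatedly selects a point of a convex body in $\mathbb R^d$ and observes a noisy value of an unknown convex loss. Every point within distance $\varepsilon$ of the selected one is then blocked for $p-1$ rounds. The player competes with the best feasible cycle of $p$ points.

An example is a recommender that must not show similar items in close succession. Without blocking, convexity gives regret $\widetilde{\mathcal O}(\sqrt T)$ in every fixed dimension [2]. With blocking, [14] proves the bounds
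$$\widetilde{\mathcal O}\Big(\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac d{d+2}}\big]\Big)\qquad\text{and}\qquad \Omega\Big(\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac{d-1}{d+3}}\big]\Big)$$
for $d\ge2$. In the plane, with constant $\varepsilon$, these are $T^{3/4}$ and $T^{3/5}$. We determine the true rate.

### 1.1 Key challenges

The feasible cycles do not form a convex set, so convex bandit algorithms do not apply directly. Treating the loss as merely Lipschitz near its minimizer leads to a grid of $(\varepsilon/\delta)^d$ points at accuracy $\delta$, and to the exponent $\frac d{d+2}$.

A convex function on the same region can be approximated with about $(\varepsilon/\delta)^{d/2}$ affine pieces. There are two obstacles to using this fact. First, the pieces are unknown, and they can be long and thin near the kinks of the loss. Second, a point can be sampled cheaply only if it belongs to a nearly optimal cycle. The set of such points need not be convex or connected, so we cannot afford to estimate slopes by sampling freely around it.

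For the lower bound, an improvement must be hidden at a point where the loss is strongly convex and which belongs to a nearly optimal cycle. Rotating a rigid cycle inside a radial loss gives a $(d-1)$-dimensional set of such points. Translating the cycle cannot supply the missing dimension: if the total loss is constant along a translation, then the loss is affine along the path of each point.

### 1.2 Our contribution

- We show that the minimax regret is
$$\widetilde\Theta\Big(\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac{\kappa}{\kappa+4}}\big]\Big),\qquad \kappa=\begin{cases}d-1&\text{if } p=2\text{ or }d=1,\\ d&\text{otherwise.}\end{cases}\tag{1}$$
In the plane, with constant $\varepsilon$, this is $T^{3/5}$ for $p=2$ and $T^{2/3}$ for every $p\ge3$. The upper bound (Theorem 1) has two main ingredients.
  - *Refinement on arbitrary sets.* From a $w$-accurate table of the loss on a set $U$, we construct a metric that describes our uncertainty about its slopes. Sampling a small net of $U$ in this metric makes the table $w/2$-accurate on all of $U$.
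  - *Convex pieces.* For $p=2$, about $(\varepsilon/\delta)^{(d-1)/2}$ convex sets of feasible pairs suffice to reach accuracy $\delta$. Each can be searched with polylogarithmically many changes of cycle.
- For all $d\ge2$ and $p\ge3$, we construct a convex loss whose optimal configurations fill a $d$-dimensional region where the loss is strongly convex. This gives the matching lower bound (Theorem 2).
- As a byproduct, a Lipschitz convex function can be estimated to uniform accuracy $\delta$ on any finite subset of the unit ball from $\widetilde{\mathcal O}(\delta^{-2-d/2})$ noisy queries inside that subset (Corollary 1).

As in [14], we treat $d$ and $p$ as constants. We do not optimize the dependence on them or the running time.

### 1.3 Related work

The closest work is [14], which introduced the problem. Like its algorithm, ours groups repeated queries and controls the transitions between cycles. For $p=2$, our lower bound has the same rate as the one in [14], and we include its proof for completeness.

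Convex bandits without blocking are studied in [2] and surveyed in [12]. For twice-smooth losses that need not be convex, the regret is of order $T^{(d+2)/(d+4)}$, up to logarithms [15]. This agrees with (1) when $\kappa=d$ and $\varepsilon$ is constant, although we assume no smoothness. Adaptive sampling for univariate convex regression is studied in [17]. Successive elimination [9] and lower bounds based on small hidden perturbations [13] are standard tools.

The exponent $d/2$ is classical in the approximation of convex sets and functions [4, 8]. Nets adapted to the local shape of a known convex body appear in [1, 3]. In our setting the function is unknown, and the net must lie in a prescribed set. Our metric is the Hessian of a logarithmic Laplace transform. We take its self-concordance from Bubeck and Eldan [7]. The idea of integrating its determinant through the gradient map is due to Klartag [10].

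## 2 Problem definition

**Model.** Let $K\subset\mathbb R^d$ be a compact convex set of diameter at most $1$ that contains the Euclidean ball $B(0,r)$. The unknown loss $f:K\to[0,1]$ is convex and $1$-Lipschitz. In each round $t=1,\dots,T$, the player selects $x_t\in K$ and observes $f(x_t)$ plus noise. Given the past and $x_t$, the noise is centered and $1$-sub-Gaussian. For a *blocking period* $p\ge2$ and a *blocking radius* $\varepsilon>0$, the actions must satisfy
$$|x_t-x_s|>\varepsilon\qquad\text{whenever }0<t-s<p .$$
The player knows $K$, $p$, $\varepsilon$ and $T\ge2$.

**Room to move.** The upper bound of [14] assumes a geometric condition that ensures local feasibility. In its place, we use the explicit condition
$$\varepsilon\le r/(4p).$$
Constants may depend on $d$, $p$ and $r$, but never on $\varepsilon$, $T$ or $f$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log T$.

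**Cycles.** A *cycle* is a tuple $X=(x_1,\dots,x_p)\in K^p$ whose pairwise distances exceed $\varepsilon$. Its loss is $F(X)=\frac1p\sum_if(x_i)$. We write $F^*$ for the infimum of $F$ over all cycles.

**Regret.** The regret of an algorithm is
$$\mathbf{Reg}(T)=\mathbb E\Big[\sum_{t=1}^Tf(x_t)\Big]-TF^* .$$
Any $p$ consecutive actions form a cycle, and any cycle can be repeated. Hence $TF^*$ is within $p$ of the optimal total loss over all feasible sequences.

**Target accuracy.** With $\kappa$ as in (1), let
$$\Lambda=\max\{1,\varepsilon\sqrt T\}^{\frac\kappa{\kappa+4}},\qquad \delta=\Lambda/\sqrt T .$$
Then $T^{-1/2}\le\delta\le1$, and direct substitution gives
$$\max\{1,\varepsilon/\delta\}^{\kappa/2}=\Lambda^2,\qquad \Lambda^2/\delta=\delta T=\Lambda\sqrt T.\tag{2}$$

## 3 The full-information problem

We begin with two properties of the problem of minimizing $F$. Their proofs are in Appendix B.

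**Localization.** A nearly optimal cycle exists close to any nearly optimal point, even if that point is far from the minimizers of $f$. Let $\rho=p^2\varepsilon$.

**Lemma 1.** *For every $\hat x\in K$ and every cycle $X$, there is a cycle $X'$ contained in $B(\hat x,\rho)$ such that $F(X')\le F(X)+f(\hat x)-\min_Kf$.*

**Convex pieces.** When $p=2$, we replace the constraint $|x_1-x_2|>\varepsilon$ by $\langle u,x_1-x_2\rangle>\varepsilon$, where $u$ ranges over a net of directions. The resulting error is quadratic in the mesh of the net. When $d=1$, it suffices to order the points.

**Lemma 2.** *Let $p=2$ or $d=1$. There are $N=\mathcal O(\Lambda^2)$ nonempty convex sets of cycles $Q_1,\dots,Q_N$, independent of $f$, such that the infimum of $F$ over their union is at most $F^*+\delta/r$.*

## 4 The bandit problem

We now turn to unknown losses. This section contains proof sketches, and the complete proofs are in Appendix C.

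### 4.1 The bandit algorithm

**Evaluating a cycle.** The algorithm plays in blocks of $p$ rounds, with one cycle per block. Fix $3p$ equally spaced *anchors* along a diameter of $B(0,r)$, including its endpoints. They are more than $2\varepsilon$ apart, so each action blocks at most one anchor. Therefore, for any cycles $X$ and $X'$, some $p$ anchors are at distance more than $\varepsilon$ from every point of both. Playing these anchors for one block lets us switch from $X$ to $X'$.

The routine $\mathrm{Eval}(X,e)$ switches to $X$ and repeats it $\lceil6e^{-2}\ln T\rceil$ times. It returns the empirical mean $\hat f(x)$ for each point $x$ of $X$.

**Searching convex pieces.** The routine Search minimizes a function $G$ over a union of nonempty bounded convex sets $Q_1,\dots,Q_N\subset\mathbb R^m$, where $G$ is convex on each set. Each point $z$ of the union is associated with a cycle $X(z)$. We use two versions.

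- The sets are those of Lemma 2, with $X(z)=z$ and $G=F$.
- There is a single set $K$, with $G=f$. Here $X(z)=(z+2\varepsilon ju)_{j=0}^{p-1}$, where $u$ is the unit vector from $z$ towards a point of $K$ at distance at least $r$. One of the two extreme anchors is such a point.

In both versions, $\mathrm{Eval}(X(z),e)$ gives an estimate $\hat G$ of $G(z)$. Search sets $\eta=10^{-m-1}$ and maintains a level $\ell$, initially $-1$.

A *probe* at $z$ calls $\mathrm{Eval}(X(z),e)$ for $e=1,\frac12,\frac14,\dots$, until $e\le\frac\eta2(\hat G-\ell)$. It then answers $\hat G-\ell$.

A *scan* of a convex set $Q$ is a nested ternary search. Let $I$ be the projection of $Q$ onto its first free coordinate. The scan repeats the following step $\lceil3\ln(40/(\eta\delta))\rceil$ times. It recursively scans the slices of $Q$ at the two trisection points of $I$, and deletes the outer third of $I$ next to the point with the larger value. If $I$ is a single point, nothing is deleted. A slice with no free coordinate is probed. The value of a scan is the smallest answer it sees.

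Search scans all the sets and finds the smallest answer $v$. If $v\le\delta/2$, it returns the point that gave this answer. Otherwise it increases $\ell$ by $v/2$ and repeats.

**Refinement.** The routine $\mathrm{Refine}(U,g,w)$ receives a finite set $U\subset K\cap B(\hat x,\rho)$, a table $g:U\to\mathbb R$, and an accuracy $0<w\le\rho$. For slopes $a\in B(0,1)$ and points $x\in\mathbb R^d$, define
$$g^*(a)=\max_{y\in U}\big(\langle a,y\rangle-g(y)\big),$$
$$\Psi_0(x)=\ln\int_{B(0,1)}e^{(\langle a,x\rangle-g^*(a))/w}\,da,\qquad \Psi(x)=\Psi_0(x)+\frac{|x-\hat x|^2}{2\rho w}.$$
Let $\mu_x$ be the probability measure on $B(0,1)$ whose density is proportional to the integrand, and let $m_x$ be its mean. We think of $\mu_x$ as a distribution over the plausible slopes at $x$. The *local norm* at $x$ is
$$\|v\|_x=\big(v^\top\nabla^2\Psi(x)\,v\big)^{1/2}.$$

Set $\tau=1/(40d)$. Refine goes through $U$ in any order and builds a net $S\subset U$, starting from the empty set. If the current point $y$ satisfies $\|y-x\|_x\le\tau$ for some $x\in S$, then $y$ is assigned to $x$. Otherwise, $y$ is added to $S$ and assigned to itself. Refine then requests an estimate $\hat f(x)$ of accuracy $w/4$ at each $x\in S$. It returns the table
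$$g'(y)=\hat f(x)+\langle m_x,y-x\rangle,\qquad\text{where $y$ is assigned to $x$.}$$

These routines are combined in Algorithm 1.

> **Algorithm 1**
>
> 1. If $p=2$ or $d=1$, run Search on the sets of Lemma 2 to obtain a cycle $\hat X$. Go to step 5.
> 2. Run Search on $K$ with $G=f$ to obtain a point $\hat x$.
> 3. Choose a finite family $\mathcal A$ of cycles in $B(\hat x,\rho)$ such that every cycle in this ball is pointwise within $\delta$ of a member of $\mathcal A$. Set $g\equiv0$ and $w=\rho$.
> 4. While $w>\delta$:
>    - Let $U$ be the set of points that occur in cycles of $\mathcal A$.
>    - Set $g\gets\mathrm{Refine}(U,g,w)$. Answer each request at $x$ by $\mathrm{Eval}(X,w/4)$, for some $X\in\mathcal A$ that contains $x$.
>    - Set $w\gets w/2$. Keep in $\mathcal A$ the cycles whose average $g$-value is within $2w$ of the smallest one.
>
>    When the loop ends, choose any $\hat X\in\mathcal A$.
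> 5. Switch to $\hat X$ and repeat it until round $T$.

The family in step 3 exists because the cycles form a bounded subset of $\mathbb R^{dp}$.

### 4.2 Analysis of the regret

Let $\mathcal E$ be the event that every estimate returned by Eval has error at most the requested $e$. We first bound the cost of Search. Let $G^*$ be the infimum of $G$ over the union of the sets.

**Lemma 3.** *Suppose that $F(X(z))-F^*\le G(z)-G^*+\beta$ for all $z$, where $\beta\ge0$. On $\mathcal E$, Search incurs regret $\widetilde{\mathcal O}\big(N(1/\delta+\beta/\delta^2)\big)$, and its output $\hat z$ satisfies $G(\hat z)\le G^*+\delta$.*

**Proof sketch.** A probe estimates $G-\ell$ with small relative error, so it abandons a poor point quickly. Ternary search increases the relative error by a constant factor per coordinate. Each repetition therefore roughly halves $G^*-\ell$. $\blacksquare$

The next two lemmas are the core of the analysis. They make no assumption on the shape or the cardinality of $U$.

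**Lemma 4.** *For every table $g$, the net built by Refine satisfies $|S|\le(500d)^d(\rho/w)^{d/2}$.*

**Proof sketch.** By self-concordance, small local-norm balls around the net points are disjoint, and each has constant mass under the measure $\sqrt{\det\nabla^2\Psi}\,dx$. The integral of $\det\nabla^2\Psi$ is the volume of the image of $\nabla\Psi$, which is $\mathcal O(w^{-d})$. The Cauchy–Schwarz inequality then bounds the total mass by $\mathcal O((\rho/w)^{d/2})$. $\blacksquare$

**Lemma 5.** *Suppose that $\max_U(f-g)-\min_U(f-g)\le2w$, and that $|\hat f-f|\le w/4$ on $S$. Then $|g'-f|\le w/2$ on $U$.*

**Proof sketch.** At $x\in U$, a true subgradient of $f$ has nearly maximal density under the log-concave measure $\mu_x$. It therefore lies within $\mathcal O(d)$ standard deviations of $m_x$ in every direction. The increment $f(y)-f(x)$ lies between the two increments predicted by subgradients at $x$ and at $y$. Both are close to $\langle m_x,y-x\rangle$. $\blacksquare$

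Iterating the two lemmas gives a result on convex regression that does not involve blocking.

**Corollary 1.** *Let $f$ be convex and $1$-Lipschitz on $\mathbb R^d$, let $U\subset B(0,1)$ be finite, and let $\alpha,\zeta\in(0,\frac12]$. With probability at least $1-\zeta$, one can estimate $f$ within $\alpha$ on all of $U$ from $\mathcal O\big(\alpha^{-2-d/2}\log\frac1{\alpha\zeta}\big)$ noisy queries. The queries are made in $\lceil\log_2(1/\alpha)\rceil$ batches, at $\mathcal O(\alpha^{-d/2})$ points of $U$.*

Since the net lies in $U$, step 4 evaluates only cycles that have survived elimination. This keeps its cost low.

**Lemma 6.** *On $\mathcal E$, step 4 incurs regret $\mathcal O\big((\varepsilon/\delta)^{d/2}\,\delta^{-1}\log T\big)$, and its output satisfies $F(\hat X)\le F^*+6\delta$.*

Combining Lemmas 2, 3 and 6 with (2) gives the upper bound.

**Theorem 1.** *For all $d\ge1$ and $p\ge2$, Algorithm 1 respects the blocking constraints and satisfies*
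$$\mathbf{Reg}(T)=\widetilde{\mathcal O}\Big(\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac\kappa{\kappa+4}}\big]\Big).$$

## 5 Hardness of the bandit problem

The lower bound uses a loss with many optimal configurations. We describe it for blocking radius $1$ and rescale it later. The complete proofs are in Appendix D.

**Lemma 7.** *Let $d\ge2$ and $p\ge2$. There are a Lipschitz convex function $\varphi:\mathbb R^d\to\mathbb R$, a number $V$, an open set $O$ and a compact set $Z\subset O$ with the following properties.*

*(a) The average of $\varphi$ over any $p$ points with pairwise distances at least $1$ is at least $V$.*

*(b) Every point of $Z$ belongs to such a $p$-tuple that lies in $B(0,p)$ and has average exactly $V$.*

*(c) On $O$, the function $\varphi$ is $C^2$ and $\nabla^2\varphi\succeq\frac12I$.*

*(d) $Z$ is a sphere of positive radius if $p=2$, and a ball of positive radius if $p\ge3$.*

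**Proof sketch.** For $p\ge3$, the points form a nearly straight chain. One kink of $\varphi$ holds the interior points on an axis. Another holds the first point on a hyperplane orthogonal to that axis. The last point rolls around its neighbor, which gives it $d-1$ degrees of freedom. When the first point slides along its hyperplane, the rest of the chain moves along the axis, which gives one more. We choose $\varphi$ so that neither motion changes the total loss. The two motions are independent because an interior point separates them, and this requires $p\ge3$. $\blacksquare$

We then hide a dip of width $s$ and depth of order $s^2$ at one of about $s^{-\kappa}$ locations in $Z$. The perturbed loss remains convex.

**Theorem 2.** *For all $d\ge1$ and $p\ge2$, every $K$, $\varepsilon$ and $T$ as in Section 2, and every algorithm, there is a convex $1$-Lipschitz loss $f:K\to[0,1]$ such that, under standard Gaussian noise,*
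$$\mathbf{Reg}(T)=\Omega\Big(\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac\kappa{\kappa+4}}\big]\Big).$$

## Appendix A. Technical notation and standard inequalities

We write $\omega_d$ for the volume of $B(0,1)$. A convex $L$-Lipschitz function $h$ on a convex set extends to a convex $L$-Lipschitz function on the whole space, namely $x\mapsto\inf_y\{h(y)+L|x-y|\}$. In particular, $f$ has a subgradient $a_x\in B(0,1)$ at every $x\in K$.

**Fact 1** ([7]). *A centered real random variable $Y$ with a log-concave density satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$.*

**Fact 2** ([16]). *Let $\Psi\in C^3(\mathbb R^d)$ have a positive definite Hessian. Suppose that it is self-concordant, that is, $|D^3\Psi(x)[v,v,v]|\le2\|v\|_x^3$ for all $x$ and $v$. If $\|y-x\|_x\le s<1$, then for all $v$,*
$$(1-s)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-s).$$

**Fact 3** (chain rule and Pinsker's inequality; see [13]). *Let $\mathbb P$ and $\mathbb P'$ be the laws of the run of a fixed algorithm under losses $f$ and $f'$, with standard Gaussian noise. Then*
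$$\mathrm{TV}(\mathbb P,\mathbb P')\le\frac12\Big(\mathbb E_{\mathbb P}\sum_{t=1}^T\big(f(x_t)-f'(x_t)\big)^2\Big)^{1/2}.$$

## Appendix B. Full-information problem: omitted proofs

### B.1 Proof of Lemma 1

If $X$ lies in $B(\hat x,\rho)$, take $X'=X$. Otherwise, $X$ has a point $y$ with $L=|y-\hat x|>p^2\varepsilon$. Let $X'$ consist of the points
$$\hat x+\frac{2\varepsilon j}{L}(y-\hat x),\qquad j=0,\dots,p-1 .$$
Since $2(p-1)\le p^2$, they lie in $B(\hat x,\rho)$ and on the segment $[\hat x,y]\subset K$. They are at least $2\varepsilon$ apart, so they form a cycle.

Put $\lambda=\sum_j2\varepsilon j/L=\varepsilon p(p-1)/L\le1$ and $\bar f=f-\min_Kf\ge0$. By convexity,
$$\sum_{x\in X'}\bar f(x)\le(p-\lambda)\bar f(\hat x)+\lambda\bar f(y)\le p\bar f(\hat x)+\sum_{x\in X}\bar f(x).$$
Dividing by $p$ proves the claim. $\blacksquare$

### B.2 Proof of Lemma 2

If $d=1$, take the single set $\{X\in K^p:x_{i+1}-x_i>\varepsilon\text{ for all }i<p\}$. It contains a reordering of every cycle.

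Now let $p=2$ and $d\ge2$. Put $\theta=\min\{1,\sqrt{\delta/\varepsilon}\}$. By (2), the unit sphere has a $\theta$-net of size $\mathcal O(\theta^{-(d-1)})=\mathcal O(\Lambda^2)$. For each $u$ in the net, define
$$Q_u=\{(x,y)\in K^2:\langle u,x-y\rangle>\varepsilon\}.$$
This is a convex set of cycles, and it contains $(ru,-ru)$.

Given a cycle $(x,y)$, choose $u$ within distance $\theta$ of $(x-y)/|x-y|$. Then $\langle u,x-y\rangle>\varepsilon(1-\theta^2/2)$. Let $\lambda=\varepsilon\theta^2/r<1$ and
$$(x',y')=(1-\lambda)(x,y)+\lambda(ru,-ru)\in K^2 .$$
Using $\lambda\le\theta^2$, we get
$$\langle u,x'-y'\rangle>\varepsilon-\lambda\varepsilon-\tfrac12\varepsilon\theta^2+2\varepsilon\theta^2>\varepsilon .$$
Hence $(x',y')\in Q_u$. Each point has moved by at most $\lambda\le\delta/r$, so $F(x',y')\le F(x,y)+\delta/r$. $\blacksquare$

## Appendix C. Bandit problem and regret analysis: omitted proofs

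### C.1 Cost and accuracy of Eval

A block that plays $X$ has regret $p(F(X)-F^*)\in[0,p]$. Including the switch, a call to $\mathrm{Eval}(X,e)$ therefore has regret at most
$$p+p\,\lceil6e^{-2}\ln T\rceil\,(F(X)-F^*).\tag{3}$$
We bound the regret of each routine by summing (3) over the calls that it starts. These bounds remain valid if the horizon interrupts the routine, up to an additive $p$ for the unfinished block.

The number $n$ of repetitions is fixed when a call starts. By the sub-Gaussian martingale tail bound, each estimate has error above $e$ with conditional probability at most $2\exp(-ne^2/2)\le2T^{-3}$. At most $T$ estimates are returned, so $\mathbb P(\mathcal E)\ge1-2T^{-2}$.

### C.2 Proof of Lemma 3

We work on $\mathcal E$. Consider one repetition of Search, and put $\psi=G-\ell$. We assume for now that $\psi$ takes values in $[\delta/5,2]$, and verify this in the last step.

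**Probes.** When a probe at $z$ stops, we have $e\le\frac\eta2(\psi(z)+e)$, and so $e\le\eta\psi(z)$. Its answer thus has relative error at most $\eta$.

Conversely, the probe must stop once $e\le\eta\psi(z)/3$. Every accuracy that it uses is therefore at least $\eta\psi(z)/6$. Since $\ell\le G^*$, we have $F(X(z))-F^*\le\psi(z)+\beta$. Summing (3) over the geometric sequence of accuracies bounds the regret of the probe by
$$\mathcal O\Big(\log\frac2\delta+\frac{\psi(z)+\beta}{\psi(z)^2}\log T\Big)=\mathcal O\Big(\Big(\frac1\delta+\frac\beta{\delta^2}\Big)\log T\Big).\tag{4}$$

**One-dimensional scans.** Let $h:I\to[\delta/5,2]$ be convex, with infimum $h^*$. Suppose that its values are obtained with relative error at most $\eta'\in[\eta,\frac1{100}]$. We claim that the scan returns $h^*$ with relative error at most $10\eta'$. This is clear if $I$ is a point. In all cases the returned value is at least $(1-\eta')h^*$.

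Choose $x_0$ with $h(x_0)\le(1+\eta'/2)h^*$. Let $J=x_0+\xi(I-x_0)$, where $\xi=\eta\delta/20$. By convexity, on $J$ we have
$$h\le h(x_0)+2\xi\le(1+\eta')h^* .$$
The final interval of the scan has length at most $\frac{\eta\delta}{40}|I|<|J|$. Hence some $x\in J$ is deleted at some step.

By symmetry, suppose that $x$ is in the left third at that step, and let $a<b$ be the trisection points. Then $0\le a-x\le b-a$ and $(1+\eta')h(a)\ge(1-\eta')h(b)$. Convexity gives
$$h(a)-h(x)\le\max\{0,h(b)-h(a)\}\le3\eta'h(a).$$
So the value obtained at $a$ is at most $\frac{(1+\eta')^2}{1-3\eta'}h^*\le(1+10\eta')h^*$. This proves the claim.

**Nested scans.** The infimum of $\psi$ over a slice is a convex function of the sliced coordinate, with values in $[\delta/5,2]$. By induction on the number of free coordinates, a scan of $Q_j$ returns $\inf_{Q_j}\psi$ with relative error at most $10^m\eta=\frac1{10}$. Writing $D=G^*-\ell$, we obtain $0.9D\le v\le1.1D$.

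**Repetitions.** Initially $D\in[1,2]$. Since $\ell$ only increases, $\psi\le2$ always holds. If $v>\delta/2$, the next value of $D$ is $D-v/2$, which satisfies
$$\frac\delta5\le\frac v{1.1}-\frac v2\le D-\frac v2\le0.55D .$$
This verifies the assumed range of $\psi$. It also shows that there are $\mathcal O(\log(2/\delta))$ repetitions. Each makes $\mathcal O(N\log^m(2/\delta))$ probes, so (4) gives the regret bound. Finally, the output satisfies
$$G(\hat z)-G^*\le\psi(\hat z)\le v/(1-\eta)\le\delta .\qquad\blacksquare$$

### C.3 Properties of the local norm

Differentiating under the integral gives
$$\nabla\Psi_0(x)=\frac{m_x}w,\qquad D^k\Psi_0(x)[v,\dots,v]=\frac{\mathbb E_{a\sim\mu_x}\langle a-m_x,v\rangle^k}{w^k}\quad\text{for }k=2,3.\tag{5}$$
The function $g^*$ is a maximum of affine functions, so it is convex for any table $g$. Hence $\mu_x$ is log-concave, and so are its one-dimensional marginals. By Fact 1, $\Psi_0$ is self-concordant.

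Adding a convex quadratic increases the Hessian and leaves the third derivative unchanged. Thus Fact 2 applies to $\Psi$. We also have
$$\mathbb E_{a\sim\mu_x}\langle a-m_x,v\rangle^2\le w^2\|v\|_x^2,\qquad |v|\le\sqrt{\rho w}\,\|v\|_x.\tag{6}$$

### C.4 Proof of Lemma 4

For $x\in S$, let $E_x=\{z:\|z-x\|_x\le\tau/4\}$. By (6) and $w\le\rho$, these ellipsoids lie in $W=B(\hat x,2\rho)$.

**The ellipsoids are disjoint.** Suppose that $x$ was added to $S$ before $y$, and that $z\in E_x\cap E_y$. Applying Fact 2 twice gives
$$\|y-z\|_x\le\frac{\|y-z\|_z}{1-\tau/4}\le\frac{\|y-z\|_y}{(1-\tau/4)^2}\le\frac\tau2 .$$
Then $\|y-x\|_x\le3\tau/4$, and $y$ would not have been added.

**Each ellipsoid has constant mass.** The volume of $E_x$ is $\omega_d(\tau/4)^d/\sqrt{\det\nabla^2\Psi(x)}$. On $E_x$, Fact 2 gives $\nabla^2\Psi\succeq(1-\tau/4)^2\,\nabla^2\Psi(x)$. Therefore
$$\int_{E_x}\sqrt{\det\nabla^2\Psi}\ \ge\ \omega_d(\tau/4)^d(1-\tau/4)^d\ \ge\ \omega_d(\tau/5)^d .$$

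**The total mass is small.** Since $\Psi$ is strictly convex, $\nabla\Psi$ is injective. By (5), for $x\in W$,
$$|\nabla\Psi(x)|\le\frac{|m_x|}w+\frac{|x-\hat x|}{\rho w}\le\frac3w .$$
The change of variables formula gives $\int_W\det\nabla^2\Psi\le\omega_d(3/w)^d$. By the Cauchy–Schwarz inequality,
$$|S|\,\omega_d(\tau/5)^d\le\int_W\sqrt{\det\nabla^2\Psi}\le\sqrt{\omega_d(2\rho)^d\cdot\omega_d(3/w)^d}.$$
Since $5/\tau=200d$ and $200\sqrt6<500$, the lemma follows. $\blacksquare$

### C.5 Proof of Lemma 5

**True slopes have high density.** Fix $x\in U$. The density of $\mu_x$ is proportional to $e^{-H}$, where
$$H(a)=\frac{g^*(a)-\langle a,x\rangle+g(x)}w .$$
The function $H$ is convex, and it is nonnegative because $x\in U$. For every $y\in U$, the subgradient inequality and the hypothesis on $f-g$ give
$$\langle a_x,y-x\rangle-g(y)+g(x)\le(f-g)(y)-(f-g)(x)\le2w .$$
Maximizing over $y$ shows that $H(a_x)\le2$.

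**True slopes are close to the mean.** Let $\lambda=d/(d+2)$ and $R(a)=(1-\lambda)a_x+\lambda a$. The map $R$ sends $B(0,1)$ into itself and has Jacobian determinant $\lambda^d$. Since $H$ is convex and nonnegative,
$$H(R(a))\le2(1-\lambda)+H(a).$$
Fix $v\in\mathbb R^d$, and let all expectations be over $a\sim\mu_x$. We restrict the integral to the image of $R$, change variables, and then apply Jensen's inequality:
$$\mathbb E\langle a-m_x,v\rangle^2\ \ge\ \lambda^de^{-2(1-\lambda)}\,\mathbb E\langle R(a)-m_x,v\rangle^2\ \ge\ \lambda^de^{-2(1-\lambda)}(1-\lambda)^2\langle a_x-m_x,v\rangle^2 .$$
Here $\lambda^d\ge e^{-2}$ and $2(1-\lambda)\le\frac43$. Moreover, $e^{5/3}/(1-\lambda)=e^{5/3}(d+2)/2\le8d$. Together with (6), this gives
$$|\langle a_x-m_x,v\rangle|\le8d\,w\,\|v\|_x\qquad\text{for all }x\in U\text{ and }v\in\mathbb R^d.\tag{7}$$

**Extrapolation from the net.** Let $y\in U$ be assigned to $x\in S$, and put $v=y-x$. Then $\|v\|_x\le\tau$. By convexity,
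$$\langle a_x,v\rangle\le f(y)-f(x)\le\langle a_y,v\rangle .$$
By (7), the left side is at least $\langle m_x,v\rangle-w/5$.

For the right side, Fact 2 gives $\|v\|_{x+sv}\le\tau/(1-\tau)$ for all $s\in[0,1]$. Hence, by (5),
$$\langle m_y-m_x,v\rangle=w\int_0^1v^\top\nabla^2\Psi_0(x+sv)\,v\,ds\le\frac{w\tau^2}{(1-\tau)^2}.$$
Applying (7) at $y$, and using $\tau\le\frac1{40}$, we obtain
$$\langle a_y-m_x,v\rangle\le\frac w{5(1-\tau)}+\frac{w\tau^2}{(1-\tau)^2}\le\frac w4 .$$
Thus $|f(y)-f(x)-\langle m_x,y-x\rangle|\le w/4$. Adding the error of $\hat f(x)$ completes the proof. $\blacksquare$

### C.6 Proof of Corollary 1

The proofs of Lemmas 4 and 5 use only that $f$ has a subgradient in $B(0,1)$ at each point of $U$. Apply them with $\hat x=0$ and $\rho=1$.

Start from $g\equiv0$ and $w=1$. The hypothesis of Lemma 5 on $f-g$ holds because $f$ is $1$-Lipschitz. While $w>\alpha$, call Refine and halve $w$. By Lemma 4, the total number of requests is at most some deterministic $n=\mathcal O(\alpha^{-d/2})$.

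Answer each request with the mean of $\lceil32\alpha^{-2}\ln(2n/\zeta)\rceil$ fresh samples. With probability at least $1-\zeta$, all answers have error at most $\alpha/4$. On this event, Lemma 5 applies inductively, and the final table has error at most $\alpha$. $\blacksquare$

### C.7 Proof of Lemma 6

In step 2 we have $F(X(z))\le f(z)+p\varepsilon$ and $F^*\ge\min_Kf$. Hence Lemma 3 applies with $\beta=p\varepsilon$, and $f(\hat x)\le\min_Kf+\delta$.

Let $X_0$ minimize $F$ over the initial family $\mathcal A$. By Lemma 1 and the choice of $\mathcal A$,
$$F(X_0)\le F^*+2\delta .$$

We claim that the following hold whenever the loop condition is tested:

1. $X_0\in\mathcal A$.
2. $F(X)\le F(X_0)+4w$ for all $X\in\mathcal A$.
3. On the points that occur in $\mathcal A$, the function $f-g$ varies by at most $2w$.

They hold initially, since $f$ varies by at most $2\rho$ on $K\cap B(\hat x,\rho)$. Suppose that they hold before an iteration, and let $w'=w/2$. By Lemma 5, the new table has error at most $w'$ on $U$, which gives the third property. The average table value of each cycle is then within $w'$ of its loss. Therefore $X_0$ survives, and every survivor has loss at most $F(X_0)+4w'$. This proves the claim.

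In an iteration with accuracy $w>\delta$, every evaluated cycle satisfies $F(X)-F^*\le4w+2\delta\le6w$. By (3) and $w\le\rho\le p$, each evaluation has regret $\mathcal O(w^{-1}\log T)$. By Lemma 4, the iteration has regret $\mathcal O((\rho/w)^{d/2}w^{-1}\log T)$. Summing the geometric series over $w>\delta$ gives the stated bound.

At termination $w\le\delta$, so $F(\hat X)\le F^*+6\delta$. $\blacksquare$

### C.8 Proof of Theorem 1

Two rounds that are fewer than $p$ steps apart lie in the same block or in adjacent blocks. Adjacent blocks either repeat one cycle in the same order, or one of them consists of anchors chosen away from the other. Hence the blocking constraints hold.

The complement of $\mathcal E$ contributes at most $2/T$ to the regret. We now work on $\mathcal E$.

**Case (a): $p=2$ or $d=1$.** By Lemma 2, we can apply Lemma 3 with $N=\mathcal O(\Lambda^2)$ and $\beta=\delta/r$. Step 1 has regret $\widetilde{\mathcal O}(\Lambda^2/\delta)$. Its output satisfies $F(\hat X)\le F^*+\delta+\delta/r$, so step 5 has regret $\mathcal O(\delta T)$.

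**Case (b): $p\ge3$ and $d\ge2$.** By Lemmas 3 and 6, steps 2, 4 and 5 have total regret
$$\widetilde{\mathcal O}\Big(\frac{1+\varepsilon/\delta}{\delta}+\frac{(\varepsilon/\delta)^{d/2}}\delta+\delta T\Big).$$
Since $\kappa=d\ge2$, both numerators are at most $2\max\{1,\varepsilon/\delta\}^{\kappa/2}=2\Lambda^2$.

In both cases the regret is $\widetilde{\mathcal O}(\Lambda^2/\delta+\delta T)$. By (2), this is $\widetilde{\mathcal O}(\Lambda\sqrt T)$. $\blacksquare$

## Appendix D. Hardness results: omitted proofs

### D.1 Proof of Lemma 7

**The case $p=2$.** Let $\varphi(x)=|x|^2$ for $|x|\le1$, and $\varphi(x)=2|x|-1$ otherwise. This is a convex increasing function of $|x|$. If $|x-y|\ge1$, then $(|x|+|y|)/2\ge\frac12$, so the average of $\varphi(x)$ and $\varphi(y)$ is at least $V=\frac14$. Antipodal points on $Z=\{|x|=\frac12\}$ attain this value. Take $O$ to be the open unit ball.

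**The construction for $p\ge3$.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Define
$$q(y)=1-\sqrt{1-|y|^2}\quad\text{for }|y|\le\tfrac12,\qquad \sigma(s)=2s+\sqrt{1+s^2}-1\quad\text{for }s\in\mathbb R .$$
The function $q$ is even, convex and $1$-Lipschitz, with $q(0)=0$. The function $\sigma$ is convex, with
$$1<\sigma'<3,\qquad\sigma(0)=0,\qquad\sigma'(0)=2,\qquad\sigma''(0)=1 .$$
The function $\chi(y)=-\sigma(-q(y))$ is smooth near the origin, where its Hessian is $2I$. It is therefore convex on $\{|y|\le\theta\}$ for some $\theta\in(0,\frac16]$.

Extend $q$ from $\{|y|\le\frac12\}$, and $\chi$ from $\{|y|\le\theta\}$, to Lipschitz convex functions on $\mathbb R^{d-1}$. Set
$$A(z,y)=\sigma\big(z-(p-1)+q(y)\big),\qquad C(z,y)=\chi(y)-\min\{z,3z\},$$
$$\varphi(z,y)=\max\Big\{\tfrac12+A(z,y),\ \ \tfrac12+C(z,y),\ \ |y|/\theta\Big\}.$$
All three terms are convex and Lipschitz, and $\varphi\ge0$. We take $V=1/p$.

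**Property (a).** Let $x_i=(z_i,y_i)$, for $i=1,\dots,p$, have pairwise distances at least $1$. Order them so that $z_1\le\dots\le z_p$. If some $|y_i|>\theta$, then $\varphi(x_i)>1$ and we are done.

Otherwise $|y_{i+1}-y_i|\le\frac13$ for all $i<p$, and the distance constraints give
$$z_{i+1}-z_i\ge1-q(y_{i+1}-y_i).$$
Since $q$ is even and $1$-Lipschitz,
$$q(y_2-y_1)\le q(y_1)+|y_2|,\qquad q(y_p-y_{p-1})\le q(y_p)+|y_{p-1}| .$$
These are two different gaps, because $p\ge3$. For each remaining gap, $q(y_{i+1}-y_i)\le|y_i|+|y_{i+1}|$. Let $Y=\sum_{1<i<p}|y_i|$. Summing over all gaps gives
$$z_p-(p-1)+q(y_p)\ \ge\ z_1-q(y_1)-2Y .$$
Using $1<\sigma'<3$, we deduce that
$$A(x_p)\ \ge\ \sigma(z_1-q(y_1))-6Y\ \ge\ \sigma(-q(y_1))+\min\{z_1,3z_1\}-6Y\ =\ -C(x_1)-6Y .$$
Since $1/\theta\ge6$, it follows that
$$\sum_i\varphi(x_i)\ \ge\ \big(\tfrac12+C(x_1)\big)+Y/\theta+\big(\tfrac12+A(x_p)\big)\ \ge\ 1 .$$

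**A family of optimal tuples.** For small $u,v\in\mathbb R^{d-1}$, consider the points
$$x_1=(0,u),\qquad x_i=(i-1-q(u),\,0)\ \text{ for }1<i<p,\qquad x_p=(p-1-q(u)-q(v),\,v).$$
Consecutive points are at distance exactly $1$. All other pairs are at distance at least $2-q(u)-q(v)>1$. The points lie in $B(0,p)$.

We now identify which term in the definition of $\varphi$ attains the maximum. First take $u=v=0$, and recall that $\sigma(s)\le s$ for $s\le0$.

- At $x_1$, the second term equals $\frac12$ and the other two are at most $0$.
- At $x_p$, the first term equals $\frac12$ and the other two are at most $0$.
- At each interior point, the third term equals $0$ and the other two are at most $-\frac12$.

By continuity, the same terms attain the maximum whenever $|u|,|v|<\theta'$, for some $\theta'\in(0,\theta]$. For such $u$ and $v$,
$$\sum_i\varphi(x_i)=\big(\tfrac12+\chi(u)\big)+0+\big(\tfrac12+\sigma(-q(u))\big)=1 .$$

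**Properties (b), (c) and (d).** Since $d\ge2$, the possible positions of $x_p$ include the open set
$$P=\Big\{(z,v):|v|<\theta',\ \ 0<p-1-z-q(v)<1-\sqrt{1-\theta'^2}\Big\}.$$
The point $(p-1,0)$ lies in the closure of $P$. Near this point, $\varphi=\frac12+A$ is smooth, and its Hessian at the point is $\mathrm{diag}(1,2,\dots,2)$. Hence (c) holds on an open neighborhood $O$ of the point. Take $Z$ to be a closed ball of positive radius in the nonempty open set $O\cap P$. $\blacksquare$

### D.2 Proof of Theorem 2

Fix an algorithm, and let $R$ be the supremum of its regret over all admissible losses.

**The $\sqrt T$ term.** Let $u$ be a unit vector and $\lambda=r/(4\sqrt T)$. Consider the admissible losses $f_\pm(x)=\frac12\pm\lambda\langle u,x\rangle$. Since $2\varepsilon p\le r/2$, each of the segments $\mp[\frac r2u,ru]$ contains a cycle. For both losses, therefore, $F^*\le\frac12-\lambda r/2$.

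Let $M=\sum_t\langle u,x_t\rangle\in[-T,T]$. By Fact 3, the total variation distance between the two runs is at most $\lambda\sqrt T=r/4$. Adding the two regrets gives
$$2R\ \ge\ \lambda\big(\mathbb E_+M-\mathbb E_-M\big)+\lambda rT\ \ge\ \frac{\lambda rT}2\ =\ \frac{r^2\sqrt T}8.\tag{8}$$
This proves the theorem if $d=1$ or $\varepsilon\sqrt T\le1$. From now on, assume that $d\ge2$ and $\varepsilon\sqrt T>1$.

**The perturbed losses.** Take $\varphi$, $V$, $O$ and $Z$ from Lemma 7. Let
$$s=c\,(\varepsilon\sqrt T)^{-2/(\kappa+4)},$$
where $c\in(0,1)$ is a small constant that depends only on $d$ and $p$. By (d), we can choose points $z_1,\dots,z_N\in Z$ at pairwise distances greater than $2s$, with $N\ge c's^{-\kappa}$. Here $c'>0$ depends only on $Z$. For small $c$, we have $N\ge4p$ and all the closed balls $B(z_j,s)$ lie in $O$.

The function $b(x)=\max\{0,1-|x|^2\}^3$ is $C^2$. Its gradient and its Hessian have norm at most $6$. Put $\varphi_0=\varphi$ and
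$$\varphi_j(x)=\varphi(x)-\frac{s^2}{12}\,b\Big(\frac{x-z_j}s\Big),\qquad j=1,\dots,N .$$
By (c), the Hessian of $\varphi_j$ is positive semidefinite on $O$. Outside $B(z_j,s)$, the function $\varphi_j$ coincides with $\varphi$. It is thus locally convex everywhere, and hence convex.

Let $L-1$ be a Lipschitz constant of $\varphi$. For $j=0,\dots,N$, define
$$f_j(x)=\frac12+\frac\varepsilon{2L}\big(\varphi_j(x/\varepsilon)-\varphi(0)\big).$$
Each $f_j$ is convex and $1$-Lipschitz, with values in $[0,1]$ on $K$. For $j\ge1$, the difference $f_0-f_j$ vanishes outside $B_j=B(\varepsilon z_j,\varepsilon s)$ and takes values in $[0,\Delta]$, where
$$\Delta=\frac{\varepsilon s^2}{24L}.$$
It equals $\Delta$ at $\varepsilon z_j$.

**Regret in terms of visits.** Let $V_0=\frac12+\frac\varepsilon{2L}(V-\varphi(0))$. By (a), every cycle has average $f_0$-loss at least $V_0$. Every feasible sequence therefore satisfies $\sum_tf_0(x_t)\ge TV_0-p$.

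Take the tuple that contains $z_j$ in (b), and scale it by a factor slightly larger than $\varepsilon$. The result is a cycle in $B(0,r)$. Letting the factor decrease to $\varepsilon$ shows that $F^*\le V_0-\Delta/p$ under $f_j$.

Let $n_j$ be the number of rounds played in $B_j$, and let $\mathbb E_j$ denote expectation under $f_j$. The two observations give
$$R\ \ge\ \Delta\Big(\frac Tp-\mathbb E_jn_j\Big)-p\qquad\text{for every }j\ge1.\tag{9}$$

**Some dip is rarely visited.** The balls $B_j$ are disjoint, so $\mathbb E_0n_j\le T/N$ for some $j$. For this $j$, Fact 3 gives
$$\mathbb E_jn_j\le\frac TN+\frac T2\sqrt{\frac{\Delta^2T}N}.$$
By the choice of $s$,
$$\frac{\Delta^2T}N\le\frac{\varepsilon^2Ts^{\kappa+4}}{c'(24L)^2}=\frac{c^{\kappa+4}}{c'(24L)^2},$$
which is at most $1/(4p^2)$ for small $c$. Hence $\mathbb E_jn_j\le T/(2p)$, and (9) yields
$$R+p\ \ge\ \frac{\Delta T}{2p}\ =\ \frac{c^2}{48pL}\,\sqrt T\,(\varepsilon\sqrt T)^{\frac\kappa{\kappa+4}} .$$
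By (8), we have $p\le(16p/r^2)R$, so the additive term $p$ only changes the constant. Together with (8), this proves the theorem. $\blacksquare$
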